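# Tight High-Probability Optimistic Regret Bounds for Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in an adversarial Markov decision process (AMDP) often has predictions of the upcoming costs. For bandit feedback and known transitions, Moon and Hashemi proved a high-probability regret bound that grows with the $3/4$ power of the prediction error. They require predictors that never exceed the costs, and parameters tuned to the error. We lower the exponent to $1/2$ and remove both requirements. Let $Q$ be the total squared Euclidean error over $T$ episodes, $L$ the episode length and $N$ the number of state-action pairs. If predictors exceed costs by at most $\kappa$, where $\kappa=1$ is no restriction, then with probability $1-\delta$ our method has regret
$$O\big(\sqrt{LQ\iota}+L\iota+\kappa N\iota\log(NT)\big),\qquad \iota=\log\big(16N\log(NT)/\delta\big),$$
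against an adaptive adversary. For small $\delta$ and large $T$, we show that the first and last terms are optimal up to universal constants. The method also satisfies a sharper bound that discounts errors on rarely visited pairs. We extend it to an unknown horizon and to predictors learned from the feedback.

## 1 Introduction

In episodic reinforcement learning, an agent repeatedly traverses a Markov decision process and pays for the actions it takes. The AMDP model lets these costs change arbitrarily between episodes. Its worst-case regret grows as $\sqrt{LNT}$, up to logarithms [2]. This rate ignores any forecast of the costs that the agent may have.

Moon and Hashemi [1] gave the agent a predictor $M_t$ of each cost function $c_t$ and sought *optimistic* bounds, which shrink with the errors $c_t-M_t$. Their main theorem holds with high probability and has exponent $3/4$. They left open whether the square-root rate is possible.

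The square-root bounds known from related work are of two kinds. The first multiplies the error by the number of arms or state-action pairs [4, 5, 6]. The second avoids this factor for errors of either sign, but controls only the pseudo-regret of multi-armed bandits [7, 8]. We obtain a high-probability bound for AMDPs without this factor. Our contributions are as follows.

- We prove regret $\tilde O(\sqrt{LQ}+L+\kappa N)$ with high probability, without knowing $Q$ (Theorem 1). For errors of either sign, this is to our knowledge new even for multi-armed bandits. The same theorem gives a bound in terms of an observable error measure that refines both kinds above.
- We prove matching lower bounds (Theorem 2). They show that the assumption $M_t\le c_t$ of [1] is worth an additive $\Theta(N\log T\log(1/\delta))$ in regret.
- We give an anytime version (Theorem 3) and a version that builds its own predictors (Theorem 4). The latter attains variation, small-loss and path-length bounds together, with high probability.

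## 2 Background and Related Work

We use the model of [1, 2].

**Definition 1.** An episodic loop-free AMDP $\mathcal M$ has finite disjoint layers of states $\mathcal X_0,\dots,\mathcal X_L$, a finite action set $\mathcal A$, a known transition function, and cost functions $c_1,\dots,c_T$, such that:

- $\mathcal X_0$ and $\mathcal X_L$ each contain one state;
- transitions do not change between episodes and lead from $\mathcal X_l$ to $\mathcal X_{l+1}$;
- each $c_t$ maps state-action pairs to $[0,1]$.

We discard unreachable states and assume $|\mathcal A|,T\ge2$. For $0\le l<L$, let $\mathcal I_l=\mathcal X_l\times\mathcal A$ and $N_l=|\mathcal I_l|$, and let $N=\sum_lN_l$. We write $i$ for a state-action pair.

**Policy search in AMDP.** The occupancy measure $\rho$ of a policy lists the probabilities $\rho(i)$ of visiting each pair, so it sums to one on each layer. These measures form a polytope $\Delta(\mathcal M)$. In episode $t$ the learner picks $\rho_t\in\Delta(\mathcal M)$ and follows the policy $\pi_t(a|x)\propto\rho_t(x,a)$. It observes $c_t$ only on the pairs it visits, whose indicator is $I_t(i)$. The regret after $n$ episodes is
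$$\mathcal R_n=\max_{\rho^*\in\Delta(\mathcal M)}\sum_{t=1}^n\langle\rho_t-\rho^*,c_t\rangle .$$
Worst-case bounds appear in [2] in expectation and in [11] with high probability. For unknown transitions, which we do not treat, see [12, 13] for worst-case bounds and [14] for data-dependent ones.

**Optimistic online learning.** As in [3], the learner receives $M_t\in[0,1]^N$ before choosing $\rho_t$. Put $\sigma_t=c_t-M_t$. The learner knows a number $\kappa\in[0,1]$ such that
$$\sigma_t(i)\ge-\kappa\quad\text{for all }t,i.$$
The setting of [1] is $\kappa=0$, while $\kappa=1$ is always valid. Both $c_t$ and $M_t$ may depend on earlier episodes. We write $\mathbb E_{t-1}$ for expectation given everything fixed before trajectory $t$ is drawn, including $c_t$, $M_t$ and $\rho_t$. Thus $\mathbb E_{t-1}I_t=\rho_t$.

Log-barrier methods give optimistic bounds for bandits in expectation [4]. Lee et al. [5] prove high-probability small-loss bounds, and note that their bandit argument also accepts predictors. Li, Tsuchiya and Yamanishi [6] prove first-order, second-order and path-length bounds on the pseudo-regret in our model. The leading terms of all these bounds carry a factor of at least $\sqrt N$.

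For $N$-armed bandits with signed losses $\ell_t$, Bubeck, Cohen and Li [7] combine entropy with a log-barrier. They obtain pseudo-regret $O(\sqrt{\log N\sum_t\|\ell_t\|_2^2}+N\log T)$. Self-tuning variants appear in [8, 23].

**Bandit cost estimation.** The estimator of [1] applies implicit exploration [9] to the prediction error:
$$M_t(i)+\frac{I_t(i)\sigma_t(i)}{\rho_t(i)+\gamma}.\tag{1}$$
The case $\gamma=0$ is used in [4, 6].

## 3 Optimistic Learning in AMDPs

The bias of (1) is $-\gamma\sigma_t(i)/(\rho_t(i)+\gamma)$. It is linear in the error, and it has the wrong sign when the predictor is too large. We therefore make the exploration term proportional to the signed error.

Set
$$\tau=\log(NT),\qquad\iota=\log(16N\tau/\delta).$$
The learner keeps a weight $\beta_t(i)$ for each pair. For $i\in\mathcal I_l$, define
$$\beta_1(i)=4\kappa+\frac2{\tau N_l},\qquad\lambda_{t,l}=\tau\sum_{j\in\mathcal I_l}\beta_t(j),\tag{2}$$
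$$d_t(i)=\lambda_{t,l}\rho_t(i)+\beta_t(i),\qquad h_t(i)=\frac{d_t(i)}{\rho_t(i)}.$$
The cost estimator and the weight update are
$$\hat c_t(i)=M_t(i)+\frac{I_t(i)\sigma_t(i)}{\rho_t(i)+\sigma_t(i)/h_t(i)},\tag{3}$$
$$\beta_{t+1}(i)=\beta_t(i)+\frac{z_t(i)}{\iota\tau},\qquad z_t(i)=\frac{I_t(i)\sigma_t(i)^2}{d_t(i)+\sigma_t(i)}.\tag{4}$$

**Lemma 1.** The following hold coordinatewise for every $t\le T$.

1. $d_t+\sigma_t\ge\max\{3d_t/4,|\sigma_t|\}$ and $0\le z_t\le|\sigma_t|\le1$.
2. $\beta_t\le\beta_{t+1}\le NT\beta_1$.
3. $\rho_t(\hat c_t-M_t)=I_t\sigma_t-z_t$ and $\mathbb E_{t-1}\hat c_t=c_t-\sigma_t^2/(d_t+\sigma_t)$.

**Second-order bias property.** The bias of (3) is quadratic in small errors, and it points downward whatever the sign of the error. Loss-dependent denominators appear for nonnegative losses in [9], and a related logarithmic estimator appears in [10]. Here the term $\beta_t/\rho_t$ in $h_t$ keeps the denominator positive for negative errors.

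To define the policy update, let $\nu(i)=\max_{\rho\in\Delta(\mathcal M)}\rho(i)>0$ and
$$\Omega=\{\rho\in\Delta(\mathcal M):\rho(i)\ge\nu(i)/(NT)^2\text{ for all }i\},$$
$$\psi_t(\rho)=\sum_l\lambda_{t,l}\sum_{i\in\mathcal I_l}\rho(i)\log(N_l\rho(i))+\sum_i\beta_t(i)\log\frac{\nu(i)}{\rho(i)}.$$
Starting from $m_0=0$, the learner computes
$$\rho_t=\arg\min_{\rho\in\Omega}\Big\{\Big\langle\rho,M_t+\sum_{s<t}\hat c_s\Big\rangle+\psi_t(\rho)+4\iota\sum_i\int_{\rho(i)}^1\max\Big\{m_{t-1}(i),\frac{\beta_t(i)}v\Big\}dv\Big\},\tag{5}$$
$$m_t(i)=\max\{m_{t-1}(i),\ \beta_t(i)/\rho_t(i)\}.\tag{6}$$
The integrand in (5) is continuous and nonincreasing in $v$. Hence (5) is a differentiable convex program with $N$ variables and linear constraints.

> **Algorithm 1** (input: $T,\delta,\kappa$)
>
> Initialize $\beta_1$ by (2) and set $m_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $M_t$. Compute $\rho_t$ by (5) and $m_t$ by (6).
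> 2. Run the policy induced by $\rho_t$ and observe the costs on its trajectory.
> 3. Compute $\hat c_t$ by (3) and $\beta_{t+1}$ by (4).

The hybrid regularizer comes from [7]. Raising weights by the observed stability cost is the idea of stability-penalty matching [15, 8]. The integral in (5) acts as a bonus of $4\iota m_t$. It plays the role of the increasing learning rates of [16, 5] and of the implicitly defined biases of [17, 18].

Two links between these ingredients are specific to our method. The estimator uses the local curvature of $\psi_t$ as its scale. Also, by (2), the entropy weight of a layer is tied to the sum of its barrier weights, so the single update (4) tunes both.

## 4 Optimistic Regret Bounds

For a layer $l$ and a time $n$, define
$$Q_l=\sum_{t\le n}\sum_{i\in\mathcal I_l}\sigma_t(i)^2,\qquad E_l=\min_{\gamma\ge0,\ \sum_{i\in\mathcal I_l}\gamma(i)\le1/\tau}\ \sum_{t\le n}\sum_{i\in\mathcal I_l}\frac{I_t(i)\sigma_t(i)^2}{\rho_t(i)+\gamma(i)},$$
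and let $Q=\sum_lQ_l$. The quantity $E_l$ is an implicit-exploration estimate of $Q_l$, with one exploration parameter per pair chosen in hindsight. The learner can compute it.

**Theorem 1 (Bandit – High probability).** With probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\le T$,
$$\mathcal R_n\le264\Big(\sum_{l=0}^{L-1}\sqrt{\iota\min\{Q_l,E_l\}}+L\iota+\kappa N\iota\tau\Big).$$
In particular, $\mathcal R_n=O(\sqrt{LQ\iota}+L\iota+\kappa N\iota\tau)$.

For comparison, let $s=\max_t\|\sigma_t\|_\infty$ and $B=\sum_t\|\sigma_t\|_1$. For $\kappa=0$ and tuned parameters, Theorem 3 of [1] gives
$$\tilde O\Big(\sqrt{\textstyle\sum_t\|\sigma_t\|_1^2}+(Ls)^{1/4}\big(B+\textstyle\sum_t\|\sigma_t\|_\infty^2\big)^{3/4}\Big).$$
Since $Q\le sB$, Theorem 1 gives $\tilde O(\sqrt{LsB}+L)$ in that setting, with no tuning. In the worst case it gives the minimax rate $\tilde O(\sqrt{LNT})$. If each predictor is wrong on at most $k$ pairs, which the adversary may move freely, the leading term is $\sqrt{LkT\iota}$.

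The quantity $E_l$ also recovers bounds of the log-barrier kind. Put $V(i)=\sum_tI_t(i)\sigma_t(i)^2$ and take $\gamma(i)\propto\sqrt{V(i)}$. Then
$$E_l\le\tau\Big(\sum_{i\in\mathcal I_l}\sqrt{V(i)}\Big)^2 .$$
As a function of a run, $E_l$ can be smaller than both this expression and $Q_l$ by a factor of order $N_l$. For example, suppose all errors equal one. Suppose also that, in each of $N_l$ long blocks of equal length, $\rho_t$ puts mass $1-1/(\tau N_l)$ on a different pair. Both alternatives are then of order at least $N_lT$, whereas a uniform $\gamma$ gives $\mathbb E E_l\le2T$.

For the lower bounds we use an AMDP $\mathcal M_{L,W}$, with $L\ge2$ and $W\ge1$, whose transitions ignore the actions. Each of the layers $1,\dots,L-1$ has one *corridor* state and $W$ *field* states. With probability $1/2$, an episode passes through all the corridor states. Otherwise it passes through a uniformly random field state in each of these layers.

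**Theorem 2 (Bandit – Lower bounds).** There are universal constants $C_0,C_1>0$ with the following property. Let $\delta\le2^{-8}$ and $T\ge(C_0W\log(1/\delta))^{10}$, and consider any learner on $\mathcal M_{L,W}$.

1. For every $q\in(0,LT]$, there is a fixed sequence with $M_t\le c_t$ and $Q\le q$ on which
$$\Pr\big(\mathcal R_T\ge C_1\sqrt{Lq\log(1/\delta)}\big)\ge2\delta .$$
2. Let $\kappa\in(0,1]$. Suppose that $\Pr(\mathcal R_T>\kappa T^{4/5})\le\delta$ on every fixed sequence with $0\le M_t-c_t\le\kappa$. Then there is a fixed sequence with $M_t=c_t$ on which
$$\Pr\big(\mathcal R_T\ge C_1\kappa N\log T\log(1/\delta)\big)\ge1/2 .$$

The hypothesis of part 2 is weak. Such sequences have $Q\le\kappa^2NT$, so Algorithm 1 meets it for large $T$ whenever $1/\delta$ is at most polynomial in $T$.

If in addition $T\ge N$, $\delta\le1/(N\tau)$ and $L\iota\le Q\le LT$, Theorem 1 reads
$$\mathcal R_T=O\big(\sqrt{LQ\log(1/\delta)}+\kappa N\log T\log(1/\delta)\big),$$
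and Theorem 2 matches both terms up to universal constants. In particular, a learner that protects itself against overestimates pays the second term even when every prediction is exact.

High-probability and variation lower bounds for bandits were studied in [19]. Part 2 adapts the geometric-window argument that [20, 21] use for stochastic versus adversarial bandits.

**Proof highlights.** For $u\in\Omega$, write
$$\sum_{t\le n}\langle\rho_t-u,c_t\rangle=\sum_{t\le n}\langle\rho_t-u,\hat c_t\rangle+\sum_{t\le n}\langle\rho_t,c_t-\hat c_t\rangle+\sum_{t\le n}\langle u,\hat c_t-c_t\rangle .\tag{7}$$
Let $\Lambda=\sum_l\lambda_{n+1,l}$. The last sum is at most $4\iota\Lambda+4\iota\langle u,m_n\rangle$, by a concentration inequality that has no variance term. The quantity $\langle u,m_n\rangle$ may be very large, but the bonus cancels it exactly in the first sum. Because the bonus is chosen together with $\rho_t$, we never need consecutive policies to be close. The remaining terms are $O(\iota\Lambda)$. Finally, a deterministic argument based on (2) bounds $\Lambda$ for every exploration vector $\gamma$ at once.

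## 5 Extension

### 5.1 Anytime Optimistic Regret Bounds

Algorithm 1 needs no knowledge of the errors, and $T$ enters its bound only through logarithms. Restarts on a fixed schedule therefore suffice.

**Theorem 3 (Anytime – Bandit – High probability).** In phase $k=1,2,\dots$, run a fresh copy of Algorithm 1 with horizon $2^{2^k}$ and confidence parameter $\delta/(2k^2)$. Let $\tau_n,\iota_n$ be the values of $\tau,\iota$ at $T=n$. With probability at least $1-\delta$, for all $n\ge4$,
$$\mathcal R_n=O\Big(\sqrt{LQ\iota_n\log\log n}+(L+\kappa N\tau_n)\,\iota_n\log\log n\Big).$$

### 5.2 Learning the Predictors

If no predictor is supplied, the learner can build one by gradient descent on the sum that defines $E_l$. Set $M_1=0$ and $\gamma_l=1/(\tau N_l)$. For $i\in\mathcal I_l$, let
$$M_{t+1}(i)=M_t(i)+\tfrac12\omega_t(i)\sigma_t(i),\qquad\omega_t(i)=\frac{\gamma_lI_t(i)}{\rho_t(i)+\gamma_l}.\tag{8}$$
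This is an importance-weighted form of the predictor in [22, 6]. With $\bar c=\frac1T\sum_tc_t$, define
$$\mathrm{Var}_l=\sum_{t\le T}\sum_{i\in\mathcal I_l}(c_t(i)-\bar c(i))^2,\qquad C^\star=\min_{\rho\in\Delta(\mathcal M)}\sum_{t\le T}\langle\rho,c_t\rangle,\qquad P=\sum_{t<T}\|c_{t+1}-c_t\|_1 .$$

**Theorem 4 (Learned predictors – Bandit – High probability).** With $\kappa=1$ and the predictors (8), Algorithm 1 satisfies, with probability at least $1-2\delta$,
$$\mathcal R_T=O\Big(\min\Big\{\sum_l\sqrt{\iota\,\mathrm{Var}_l},\ \sqrt{N\iota\tau\min\{C^\star,LT-C^\star,P\}}\Big\}+N\iota\tau\Big).$$

The closest result is the pseudo-regret bound of [6],
$$O\big(\sqrt{N\log T\min\{C^\star,LT-C^\star,Q_\infty,P\}}+LN\log T\big),$$
in which the complexity measures are taken in expectation. Here $Q_\infty=\min_f\sum_{t,l}\max_{i\in\mathcal I_l}(c_t(i)-f(i))^2$.

Theorem 4 holds with high probability, and its additive term has $\iota$ in place of $L$. Moreover, $\sum_l\sqrt{\mathrm{Var}_l}\le\sqrt{NQ_\infty}$ always, and the gap can be of order $\sqrt{N/L}$. The bounds of [6] for stochastic costs have no counterpart here. For $L=1$, Theorem 4 gives a high-probability form of the variation bounds of [7, 8], against adaptive adversaries and without reservoir sampling.

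## 6 Conclusion

We showed that high-probability regret in AMDPs can scale with the square root of the squared Euclidean prediction error, with only logarithmic dependence on $N$ in the leading term. Neither one-sided predictors nor knowledge of the error is needed. Allowing overestimates costs an additive term whose order we determined. Our lower bounds do not settle whether the $\log N$ and $\log\log T$ parts of $\iota$ are necessary when $\delta$ is constant.

## Appendix A Proofs

We use throughout that $\tau\ge\log4$, $\iota\ge\log N+3$ and $\lambda_{1,l}=2+4\kappa\tau N_l\ge2$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^b$ with probability at most $e^{-b}$.

### A.1 Proof of Lemma 1

Assume inductively that $\beta_t\ge\beta_1$. Then $d_t\ge\beta_t>4\kappa$, so $\sigma_t\ge-d_t/4$. This gives $d_t+\sigma_t\ge\max\{3d_t/4,|\sigma_t|\}$. Hence $0\le z_t\le|\sigma_t|$ and $\beta_{t+1}\ge\beta_t$.

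Since $z_t\le1$ and $\beta_1\ge2/(\tau N)$, we have $\beta_{t+1}/\beta_1\le1+NT/(2\iota)\le NT$.

Finally, (3) gives
$$\rho_t(\hat c_t-M_t)=\frac{I_t\sigma_td_t}{d_t+\sigma_t}=I_t\sigma_t-z_t .$$
Taking $\mathbb E_{t-1}$ and dividing by $\rho_t$ gives the last claim. ∎

### A.2 Proof of Theorem 1

Fix $n\le T$ and write
$$Z_l=\sum_{t\le n}\sum_{i\in\mathcal I_l}z_t(i),\qquad Z=\sum_lZ_l,\qquad\Lambda=\sum_l\lambda_{n+1,l}.$$
By (2) and (4),
$$\iota\Lambda=Z+2L\iota+4\kappa N\iota\tau .\tag{9}$$
We first prove two deterministic lemmas.

**Lemma 2.** For every $u\in\Omega$,
$$\sum_{t\le n}\langle\rho_t-u,\hat c_t\rangle\le17\iota\Lambda+\tfrac43Z-4\iota\langle u,m_n\rangle .$$

**Proof.** Define
$$b_t=4\iota(m_t-m_{t-1}),\qquad g_t=\hat c_t-b_t,\qquad p_t=M_t-b_t,\qquad G_t=\sum_{s\le t}g_s .$$
The gradient of the integral term of (5) at $\rho_t$ is $-4\iota m_t$. The optimality condition for (5) is therefore
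$$\langle G_{t-1}+p_t+\nabla\psi_t(\rho_t),\rho-\rho_t\rangle\ge0\qquad\text{for all }\rho\in\Omega.\tag{10}$$

On $\Omega$, each sum $\sum_{i\in\mathcal I_l}\rho(i)\log(N_l\rho(i))$ lies in $[0,\log N]$, and each $\log(\nu(i)/\rho(i))$ lies in $[0,2\tau]$. Thus, with $\psi_0=0$, we have $\psi_{t-1}\le\psi_t$ on $\Omega$. We also have $\psi_n(u)\le(\log N+2)\Lambda\le\iota\Lambda$.

Let $\Phi_t=\min_{\rho\in\Omega}\{\langle\rho,G_t\rangle+\psi_t(\rho)\}$, and let $D_t$ be the Bregman divergence of $\psi_t$. By (10), every $\rho\in\Omega$ satisfies
$$\begin{aligned}\langle\rho,G_{t-1}+p_t\rangle+\psi_t(\rho)&\ge\langle\rho_t,G_{t-1}+p_t\rangle+\psi_t(\rho_t)+D_t(\rho,\rho_t)\\&\ge\Phi_{t-1}+\langle\rho_t,p_t\rangle+D_t(\rho,\rho_t).\end{aligned}$$
Add $\langle\rho,g_t-p_t\rangle$ and minimize over $\rho$. Since $g_t-p_t=\hat c_t-M_t$, this gives $\Phi_t\ge\Phi_{t-1}+\langle\rho_t,g_t\rangle-S_t$, where
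$$S_t=\sup_{\rho>0}\{\langle\rho_t-\rho,\hat c_t-M_t\rangle-D_t(\rho,\rho_t)\}.$$
Sum over $t$ and use $\Phi_0=0$ and $\Phi_n\le\langle u,G_n\rangle+\psi_n(u)$. We obtain
$$\sum_{t\le n}\langle\rho_t-u,\hat c_t\rangle\le\iota\Lambda+\sum_{t\le n}S_t+\sum_{t\le n}\langle\rho_t,b_t\rangle-4\iota\langle u,m_n\rangle .\tag{11}$$

*Stability.* The supremum $S_t$ separates over coordinates. Fix $i\in\mathcal I_l$ and suppress it. Put $r=\rho/\rho_t$ and $v=I_t\sigma_t/(d_t+\sigma_t)\ge-1/3$. Then $\rho_t(\hat c_t-M_t)=d_tv$, so this coordinate contributes
$$\lambda_{t,l}\rho_t\big[v(1-r)-(r\log r-r+1)\big]+\beta_t\big[v(1-r)-(r-1-\log r)\big].$$
The suprema of the two brackets over $r>0$ are $e^{-v}-1+v$ and $v-\log(1+v)$. Both are at most $v^2$ for $v\ge-1/3$. The contribution is therefore at most $d_tv^2\le\frac43z_t$, by Lemma 1. Hence $\sum_tS_t\le\frac43Z$.

*Cost of the bonus.* Again fix a coordinate. We have $\rho_1m_1=\beta_1$. If $t\ge2$ and $m_t>m_{t-1}$, then $\rho_t=\beta_t/m_t$, so
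$$\rho_t(m_t-m_{t-1})=\beta_t\Big(1-\frac{m_{t-1}}{m_t}\Big)\le\beta_n\log\frac{m_t}{m_{t-1}}.$$
Also $m_1\ge\beta_1/\nu$. By Lemma 1 and the definition of $\Omega$, $m_n\le(NT)^3\beta_1/\nu$. Thus
$$\sum_{t\le n}\rho_t(m_t-m_{t-1})\le(1+3\tau)\beta_n\le4\tau\beta_n .$$
Summing over coordinates gives $\sum_t\langle\rho_t,b_t\rangle\le16\iota\Lambda$. Substituting both bounds into (11) proves the lemma. ∎

**Lemma 3.** Fix a layer $l$, and let $i_t$ be its pair visited in episode $t$. For every $\theta>0$ and every $\gamma\ge0$ with $\sum_{i\in\mathcal I_l}\gamma(i)\le1/\tau$,
$$Z_l\le2\iota\theta+2\sum_{t\le n}\min\Big\{1,\frac{\sigma_t(i_t)^2}{\theta(\rho_t(i_t)+\gamma(i_t))}\Big\}.$$
Consequently, $Z_l\le4\sqrt{\iota E_l}$.

**Proof.** By (2) and (4),
$$z_t(i_t)=\iota(\lambda_{t+1,l}-\lambda_{t,l})=\iota\tau(\beta_{t+1}(i_t)-\beta_t(i_t)).$$
By telescoping, the episodes with $\lambda_{t+1,l}\le\theta$ contribute at most $\iota\theta$ to $Z_l$. Likewise, the episodes with $\beta_{t+1}(i_t)\le\theta\gamma(i_t)$ contribute at most $\iota\tau\sum_i\theta\gamma(i)\le\iota\theta$.

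In any other episode, evaluating at $i_t$ gives
$$\theta(\rho_t+\gamma)\le\lambda_{t+1,l}\rho_t+\beta_{t+1}\le d_t+\frac{2z_t}\iota\le d_t+|\sigma_t|\le2(d_t+\sigma_t).$$
The last step uses $\sigma_t\ge-d_t/4$. Hence $z_t\le2\sigma_t^2/(\theta(\rho_t+\gamma))$, and also $z_t\le1$. This proves the first claim.

Taking the best $\gamma$ gives $Z_l\le2\iota\theta+2E_l/\theta$ for all $\theta>0$. Optimizing over $\theta$ proves the second. ∎

We next state the concentration inequalities.

**Lemma 4.**

1. Let $X_t$ be adapted and bounded. Let $h_t$ be predictable, with $h_*\le h_t\le(NT)^3h_*$ for a constant $h_*>0$, and suppose $X_t>-h_t$. With probability at least $1-6\tau e^{-\iota}$, for all $n\le T$,
$$\sum_{t\le n}\Big(\frac{h_tX_t}{h_t+X_t}-\mathbb E_{t-1}X_t\Big)\le4\iota\max_{t\le n}h_t .$$
2. Let $Y_t\in[0,1]$ be adapted and let $b>0$. With probability at least $1-e^{-b}$, for all $n\le T$,
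$$\sum_{t\le n}Y_t\le2\sum_{t\le n}\mathbb E_{t-1}Y_t+b .$$

**Proof.** For part 1, let $w_t$ be the least number of the form $2^kh_*$, with integer $k\ge0$, that is at least $h_t$. It is predictable and has at most $2+3\tau/\log2\le6\tau$ possible values.

The function $h\mapsto hX/(h+X)=X-X^2/(h+X)$ is nondecreasing where $h+X>0$. Also $y/(1+y)\le\log(1+y)$ for $y>-1$. So, when $w_t=w$,
$$\tilde X_t:=\frac{h_tX_t}{h_t+X_t}\le\frac{wX_t}{w+X_t}\le w\log\Big(1+\frac{X_t}w\Big).$$
With $\mu_t=\mathbb E_{t-1}X_t$, it follows that $\mathbb E_{t-1}e^{(\tilde X_t-\mu_t)/w}\le(1+\mu_t/w)e^{-\mu_t/w}\le1$.

Apply Ville's inequality for each value $w$ and take a union bound. With the stated probability, for all $n$ and $w$,
$$\sum_{t\le n:\,w_t=w}(\tilde X_t-\mu_t)\le\iota w .$$
The distinct values of $w_t$ occurring by time $n$ sum to at most $2\max_{t\le n}w_t\le4\max_{t\le n}h_t$. This proves part 1.

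For part 2, use $\mathbb E_{t-1}e^{Y_t}\le1+2\mathbb E_{t-1}Y_t\le e^{2\mathbb E_{t-1}Y_t}$ and Ville's inequality. ∎

We now bound the remaining terms of (7).

*The comparator's term.* For each pair $i\in\mathcal I_l$, apply Lemma 4(1) with
$$X_t=\frac{I_t(i)\sigma_t(i)}{\rho_t(i)},\qquad h_t=h_t(i),\qquad h_*=\lambda_{1,l}+\frac{\beta_1(i)}{\nu(i)}.$$
Its hypotheses follow from Lemma 1 and $\rho_t\in\Omega$. Here $\tilde X_t=\hat c_t(i)-M_t(i)$ and $\mathbb E_{t-1}X_t=\sigma_t(i)$. Moreover, $h_t(i)\le\lambda_{n,l}+m_n(i)$ for $t\le n$. Multiply the resulting inequalities by $u(i)$ and sum. For all $u\in\Omega$ simultaneously,
$$\sum_{t\le n}\langle u,\hat c_t-c_t\rangle\le4\iota\Lambda+4\iota\langle u,m_n\rangle .\tag{12}$$

*The learner's term.* By Lemma 1(3),
$$\sum_{t\le n}\langle\rho_t,c_t-\hat c_t\rangle=Z+\sum_{t\le n}\langle\rho_t-I_t,\sigma_t\rangle .$$
For each layer $l$, with visited pair $i_t$, apply Lemma 4(1) with $X_t=-\sigma_t(i_t)$, $h_t=\lambda_{t,l}$ and $h_*=\lambda_{1,l}\ge2$. We have $h_t+X_t\ge\lambda_{t,l}/2$ and $d_t(i_t)+\sigma_t(i_t)\le\frac52\lambda_{t,l}$. Therefore
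$$\tilde X_t\ge X_t-\frac{2X_t^2}{\lambda_{t,l}}\ge X_t-5z_t(i_t).$$
Since $X_t-\mathbb E_{t-1}X_t=\sum_{i\in\mathcal I_l}(\rho_t(i)-I_t(i))\sigma_t(i)$, summing over layers gives
$$\sum_{t\le n}\langle\rho_t,c_t-\hat c_t\rangle\le6Z+4\iota\Lambda .\tag{13}$$

*Combining the terms.* Let $\rho^*$ attain the maximum in $\mathcal R_n$, let $\rho^{(i)}$ attain $\nu(i)$, and put $\epsilon=(NT)^{-2}$. Then
$$u=(1-N\epsilon)\rho^*+\epsilon\sum_i\rho^{(i)}$$
belongs to $\Omega$, and $\sum_{t\le n}\langle u-\rho^*,c_t\rangle\le N\epsilon LT\le1$. Add Lemma 2, (12) and (13). The terms in $m_n$ cancel. Using $Z\le\iota\Lambda$ and $\iota\Lambda\ge6$, we get
$$\mathcal R_n\le25\iota\Lambda+\tfrac{22}3Z+1\le33\iota\Lambda .\tag{14}$$

*Bounding $Z_l$ by $Q_l$.* Consider the powers of two $\theta\in[1,2\sqrt{NT}]$. There are at most $3\tau$ of them. For each such $\theta$ and each layer, apply Lemma 4(2) with $b=\iota$ to
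$$Y_t=\min\Big\{1,\frac{\sigma_t(i_t)^2}{\theta\rho_t(i_t)}\Big\}.$$
Here $\sum_{t\le n}\mathbb E_{t-1}Y_t\le Q_l/\theta$. Lemma 3 with $\gamma=0$ then gives $Z_l\le2\iota\theta+4Q_l/\theta+2\iota$.

Choose the least such $\theta$ that is at least $\sqrt{Q_l/\iota}$. It exists because $Q_l\le NT$, and it is at most $1+2\sqrt{Q_l/\iota}$. Hence $Z_l\le8\sqrt{\iota Q_l}+4\iota$. Together with Lemma 3,
$$Z_l\le8\sqrt{\iota\min\{Q_l,E_l\}}+4\iota .\tag{15}$$

The theorem follows from (9), (14) and (15). Every event used holds for all $n\le T$ at once. Their total failure probability is at most $(6N+6L+3L)\tau e^{-\iota}\le\delta$. ∎

### A.3 Proof of Theorem 2

Fix an action $a_0$.

**Part 1.** Let $s=\sqrt{q/(LT)}\le1$, and let $\xi_1,\dots,\xi_T$ be independent uniform signs. For action $a_0$ at a corridor state, set $c_t=s(1+\xi_t)/2$ and $M_t=0$. On all other pairs, set $c_t=M_t=s/2$. Then $M_t\le c_t$ and $Q\le q$.

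Let $p_t\in[0,1]$ be $2/(L-1)$ times the total mass that $\rho_t$ gives to action $a_0$ at corridor states. Then
$$\mathcal R_T=\frac{s(L-1)}4F,\qquad F=\max_{b\in\{0,1\}}\sum_t(p_t-b)\xi_t .$$
It suffices to show that $F$ is at least a universal multiple of $\sqrt{T\log(1/\delta)}$ with probability at least $2\delta$. Averaging over $\xi$ then yields a fixed sequence. Put $k=\lfloor\log_{11}(1/(4\delta))\rfloor$.

*Case $k<96^2$.* Here $\log(1/\delta)$ is bounded by a universal constant. Khintchine's inequality gives $\mathbb EF=\frac12\mathbb E|\sum_t\xi_t|\ge\sqrt{T/8}$. Also $\mathbb EF^2\le2T$. By the Cauchy–Schwarz inequality,
$$\Pr(F\ge\mathbb EF/2)\ge\frac{(\mathbb EF)^2}{4\,\mathbb EF^2}\ge\frac1{64}\ge2\delta .$$

*Case $k\ge96^2$.* Let $U$ be the set of episodes that miss the corridor. Condition on the learner's randomness, all visited states, and $(\xi_t)_{t\notin U}$. This fixes every $p_t$, and leaves $(\xi_t)_{t\in U}$ independent and uniform.

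For each $b$, the sum $\sum_{t\notin U}(p_t-b)\xi_t$ has unconditional second moment at most $T$. By Chebyshev's inequality, with probability at least $1-\frac29-\frac4T\ge\frac12$, both sums are at least $-3\sqrt T$ and $|U|\ge T/4$.

On this event, some $b$ has $|p_t-b|\ge1/2$ for at least $T/8$ episodes of $U$. Since $T\ge8k$, we can split $U$ into $k$ groups, each containing at least $T/(16k)$ of these episodes.

Let $Y$ be the sum of $(p_t-b)\xi_t$ over one group. Conditionally, $Y$ is symmetric, $\mathbb EY^2\ge T/(64k)$, and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge\mathbb EY^2/4)\ge3/16$. Hence
$$\Pr\big(Y\ge\tfrac1{16}\sqrt{T/k}\big)\ge\tfrac3{32}>\tfrac1{11}.$$
The groups are conditionally independent. So, with overall probability at least $\frac12\cdot11^{-k}\ge2\delta$,
$$F\ge\tfrac1{16}\sqrt{kT}-3\sqrt T\ge\tfrac1{32}\sqrt{kT}.$$

**Part 2.** In the *base* sequence, $c_t=M_t$ equals $3\kappa/4$ for action $a_0$ and $\kappa$ for all other actions. On this sequence,
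$$\mathcal R_T=\frac\kappa4\sum_t\sum_x\sum_{a\ne a_0}\rho_t(x,a).\tag{16}$$
Put $k=\lfloor\frac12\log_2(1/\delta)\rfloor$ and $n_j=16^j\lceil T^{9/10}\rceil$. Call $(n_j,n_{j+1}]$ a *window* if $j\ge0$ and $n_{j+1}\le T$. For large $C_0$, the number of windows is at least a universal multiple of $\log T$. Moreover, $k\le n_0/(2W)$ and $n_0/W>T^{4/5}$.

Fix a window $J=(n,16n]$ and a pair $i=(x,a)$, where $x$ is a field state and $a\ne a_0$. In the base run, let
$$S=\sum_{t\in J}\rho_t(i),\qquad K=\sum_{t\in J}I_t(i).$$
We claim that
$$\Pr(S\le k/8)\le1/4 .\tag{17}$$

First count the visits to $i$ in those episodes $t\in J$ for which the partial sum of $S$ through $t$ is at most $k/8$. This condition is predictable, so the count has mean at most $k/8$. The count equals $K$ when $S\le k/8$. Markov's inequality gives $\Pr(S\le k/8,\ K>k)\le1/8$.

It remains to bound the probability of $\mathcal B=\{S\le k/8,\ K\le k\}$. Define an *alternative* sequence with the same predictors and two changes to the costs:

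- During $J$, the cost of $i$ is $0$ or $\kappa$ according to independent fair coins.
- After $J$, all costs are $0$.

Every realization satisfies $0\le M_t-c_t\le\kappa$.

Couple the two runs by sharing the learner's randomness and the transitions. Condition on a base run in $\mathcal B$. With probability at least $2^{-k-1}$, the coins show $\kappa$ at all $K$ visits and show $0$ in at least half of the other episodes of $J$. The two runs then agree through episode $16n$, and there are at least $(15n-k)/2\ge7n$ zeros.

In that case, measure costs relative to the policy that always plays $a_0$. The learner's relative cost is at least $-\kappa S\ge-\kappa k$. The policy that plays $a$ at $x$ and $a_0$ elsewhere reaches $x$ with probability $1/(2W)$. Its relative cost is therefore at most $\frac\kappa{2W}(4n-7n)$. The regret on the alternative sequence is thus at least
$$\kappa\Big(\frac{3n}{2W}-k\Big)\ge\frac{\kappa n}W>\kappa T^{4/5}.$$
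By hypothesis, $2^{-k-1}\Pr(\mathcal B)\le\delta$. Hence $\Pr(\mathcal B)\le2\sqrt\delta\le1/8$, which proves (17).

There are $(L-1)W(|\mathcal A|-1)\ge N/6$ choices of $i$. By (17) and Markov's inequality, with probability at least $1/2$, at least half of the combinations $(i,J)$ have $S>k/8$. Substituting into (16) completes the proof. ∎

### A.4 Proof of Theorem 3

The failure probabilities of the phases sum to at most $\delta$. By episode $n$, only $O(\log\log n)$ phases have begun, and each has horizon at most $n^2$. Their parameters therefore satisfy $\tau=O(\tau_n)$ and $\iota=O(\iota_n)$.

The regret is at most the sum of the regrets of the phases. Apply Theorem 1 to each phase, including the unfinished one, and sum the square roots by the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 4

Since $\omega_t\in[0,1]$, the predictors stay in $[0,1]$. Fix a pair in $\mathcal I_l$, suppress it, and take any sequence $f_t\in[0,1]$. Using $M_t-f_t=(c_t-f_t)-\sigma_t$,
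$$\begin{aligned}(M_{t+1}-f_t)^2-(M_t-f_t)^2&=\omega_t\sigma_t(c_t-f_t)-\omega_t\sigma_t^2+\tfrac14\omega_t^2\sigma_t^2\\&\le\omega_t(c_t-f_t)^2-\tfrac12\omega_t\sigma_t^2 .\end{aligned}$$
Replacing $f_t$ by $f_{t+1}$ changes $(M_{t+1}-f_t)^2$ by at most $2|f_{t+1}-f_t|$. Summing over $t$ gives
$$\sum_t\omega_t\sigma_t^2\le2+2\sum_t\omega_t(c_t-f_t)^2+4\sum_{t<T}|f_{t+1}-f_t| .\tag{18}$$
Choosing $\gamma\equiv\gamma_l$ in the definition of $E_l$ gives
$$E_l\le\tau N_l\sum_{i\in\mathcal I_l}\sum_t\omega_t(i)\sigma_t(i)^2 .\tag{19}$$
We bound $E_l$ in several ways and apply Theorem 1 each time.

*Path length.* Take $f_t=c_t$ in (18). Then $E_l\le\tau N_l(2N_l+4P_l)$, where $P_l$ is the part of $P$ in layer $l$. The Cauchy–Schwarz inequality gives $\mathcal R_T=O(\sqrt{N\iota\tau P}+N\iota\tau)$.

*Constant sequences.* For each pair and each $f\in\{0,1/T,\dots,1\}$, apply Lemma 4(2) to $\omega_t(c_t-f)^2$ with $b=\iota+\tau$. The total failure probability is at most $N(T+1)e^{-\iota-\tau}\le\delta$.

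Note that $\mathbb E_{t-1}\omega_t(i)\le\min\{\gamma_l,\rho_t(i)\}$. By (18) and (19), every vector $f$ with coordinates on this grid satisfies
$$E_l\le4\sum_t\sum_{i\in\mathcal I_l}\min\{1,\tau N_l\rho_t(i)\}\,(c_t(i)-f(i))^2+6\iota\tau^2N_l^2 .\tag{20}$$
The last term contributes $O(N\iota\tau)$ to the regret.

*Variation.* Round $\bar c$ to the grid to obtain $f$. Then $\sum_t\sum_{i\in\mathcal I_l}(c_t(i)-f(i))^2\le\mathrm{Var}_l+N_l$. So (20) gives $\mathcal R_T=O(\sum_l\sqrt{\iota\,\mathrm{Var}_l}+N\iota\tau)$.

*Small and large costs.* We may assume $\mathcal R_T\ge0$. Recall that $\sum_t\langle\rho_t,c_t\rangle=C^\star+\mathcal R_T$. Taking $f=0$ in (20) and using $c_t^2\le c_t$ gives
$$\mathcal R_T=O\big(\sqrt{N\iota\tau(C^\star+\mathcal R_T)}+N\iota\tau\big).$$
Solving for $\mathcal R_T$ gives the bound in terms of $C^\star$. Taking $f=1$ and using $\sum_t\langle\rho_t,1-c_t\rangle\le LT-C^\star$ gives the bound in terms of $LT-C^\star$. ∎
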